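# Waze-Inspired Spectrum Discovery with Cloud Feedback: Tight Bounds for Two or More Rounds

Claude

*Autonomous unpublished manuscript*

**Abstract**—In the spectrum discovery model of Lin, Zhang and Ying, $M$ smartphones at known random locations each sense $K$ of $N$ channels on average. The only spatial assumption is the probability that two locations see the same channel state. We determine how far recovery can be improved when the cloud assigns sensing tasks in $k$ rounds. Let $m=MK/N$. For exponential spatial correlation, fixed nonzero sensing error probabilities and $M\ge m^2$, the minimax fraction of wrong matrix entries is $\Theta(m^{-24/25})$ for two rounds. For every $k\ge3$ it is $\Theta(\log^{[k]}m/m)$, where $\log^{[k]}$ is the $k$-fold logarithm truncated below at one. The same rates hold for the truncated correlation law of Lin, Zhang and Ying whenever a field with that law exists. All lower bounds hold for one explicit random field. If the channels are independent copies of this field, no amount of feedback permits reliable recovery of the whole matrix with $K=o(N)$.

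## I. INTRODUCTION

A cloud that pools the sensing results of many smartphones can predict spectrum availability where no measurement was made. Lin, Zhang and Ying [1] formulated this task as the recovery of a binary matrix indexed by smartphones and channels. In their design, each smartphone picks channels at random and the cloud takes votes among neighbors. They state that, with location information, $K=\omega(\log N)$ sufficiently accurate measurements per smartphone recover the entire matrix. They also study partial recovery and the tradeoff between the number and the accuracy of measurements.

The cloud could do more. Since it knows all locations, it can tell each smartphone what to sense next in view of the reports so far. Each round of such feedback costs time, so we ask for the smallest error that any scheme can achieve in $k$ rounds.

The model of [1] makes this question unusual. Results on adaptive boundary estimation typically assume that the boundary is smooth or otherwise regular. Here only pairwise agreement probabilities are given, and very different fields share them. We find that two features of such fields determine the answer. Rough boundaries limit two-round schemes. From the third round on, the limit comes from rare small islands, which are hard to tell from sensing errors.

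Our contributions are as follows. They concern static channel states, a constraint on the mean sensing load, and the two correlation laws of Section II. The matching rates require $M\ge m^2$. For $M=N$ this is the range $K\le\sqrt N$, which includes the logarithmic loads emphasized in [1].

- *Lower bounds for arbitrary schemes*: We construct a field with exactly the prescribed correlation on which every two-round scheme has error $\Omega(m^{-24/25})$. With noisy reports, every $k$-round scheme has error $\Omega(\log^{[k]}m/m)$ on this field.
- *Matching methods*: We attain these bounds up to constant factors for $k=2$ and for every $k\ge3$. In particular, the optimal three-round error has order $(\log\log\log m)/m$. To match unlimited feedback, $\log^*m-O(1)$ rounds are necessary and sufficient.
- *Exact recovery and the sensing tradeoff*: Recovering the whole matrix requires $K=\Omega(N)$, even with feedback. For Gaussian signals and unlimited rounds, we also determine the optimal order of error under a budget of raw samples.

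Section II sets up the model. Section III gives the methods and Section IV the lower bounds. Section V discusses earlier work, Section VI concludes, and the Appendix contains the proofs.

## II. SYSTEM MODEL

We scale the area to $\Omega=[0,1]^2$. The smartphone locations $X_1,\dots,X_M$ are independent, uniform on $\Omega$, and known to the cloud.

Positive constants $c,C$ may change from line to line. They depend only on the correlation parameters and the sensing error probabilities, and never on $M,N,K$ or $k$. Rates are stated for $m$ larger than such a constant. Logarithms are natural. We write $\log^{[k]}$ for the $k$-fold iterate of $x\mapsto\max(1,\log x)$, with $\log^{[\infty]}=1$, and $\log^*m$ for the least $k$ such that $\log^{[k]}m=1$.

### A. Smartphone Sensing Model

A *probe* asks one smartphone to sense one channel. It returns $+1$ (busy) or $-1$ (idle), with false alarm probability $P_f$ and miss probability $P_m$. These are known constants with $P_f,P_m>0$ and $P_f+P_m<1$. Reports are independent given the channel states.

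In each round of a *$k$-round scheme*, the cloud issues a finite list of probes, with repetitions allowed. The list may depend on the locations, all earlier reports and private randomness. The case $k=\infty$ allows any almost surely finite number of rounds.

The scheme has *load* $K$ if the expected total number of probes is at most $MK$. Thus $K$ is a mean load, as in the binomial sampling model of [1], and
$$m=MK/N$$
is the budget per channel. The schemes of [1] have $k=1$.

### B. Matrix Representation

Channel $n$ is described by a jointly measurable random field $R_n:\Omega\to\{\pm1\}$, which stays fixed during sensing. The fields are independent of one another and of the locations. The channel state matrix has entries $R_{un}=R_n(X_u)$. The *error* of a prediction $\hat R$ is
$$\frac1{MN}\sum_{u,n}P(\hat R_{un}\ne R_{un}).$$

### C. Spatial Correlation Model

As in [1], we assume that $P(R_n(x)=1)=1/2$ and $P(R_n(x)=R_n(y))=f(|x-y|)$. We treat exponential correlation,
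$$f(d)=\tfrac12(1+e^{-\lambda d}),\qquad\lambda>0,\tag{1}$$
and the law used in [1],
$$f(d)=\max\{2^{-d/d_0},\tfrac12\},\qquad d_0\ge\sqrt2.\tag{2}$$
The restriction on $d_0$ excludes no field, since Lemma 6 shows that no field on $\Omega$ has this law when $d_0<\sqrt2$.

Our methods need only the following consequence of either law: for some constants $L,A$,
$$\big|P(R_n(x)\ne R_n(y))-L|x-y|\big|\le A|x-y|^2.\tag{3}$$

Let $\mathcal E_k$ be the minimax error over all fields with the given $f$, among $k$-round schemes that have load $K$ for all such fields.

## III. SPECTRUM DISCOVERY VIA CLOUD FEEDBACK

Both methods handle each channel separately, so we drop the index $n$. We extend $R$ to the plane by reflection in the sides of $\Omega$, and describe the methods as if any point could be probed. Lemma 4 implements them with the actual smartphones.

Let $q=m/C$ for a sufficiently large $C$, and put
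$$\ell=\log q,\qquad s\approx\sqrt{\ell/q}.$$
Here $\approx$ means rounding to a power of two.

### A. Local Data Fusion

A *cell* is a dyadic square in $\Omega$. For a cell $Q$ with side $r$ and center $c_Q$, let $Q'=B(c_Q,2r)$ and $Q''=B(c_Q,4r)$ be concentric discs. We replace each report $E$ by
$$Y=\frac{E-P_f+P_m}{1-P_f-P_m},$$
whose conditional mean is the true state. With $C_0$ a large constant, we use three operations.

- TEST$(Q,t)$ probes $\lceil C_0t\rceil$ uniform points of $Q'$ and computes the mean report $\bar Y$. It *flags* $Q$ if $|\bar Y|\le0.96$. Its label is $\operatorname{sgn}\bar Y$.
- VOTE$(Q)$ probes $\lceil C_0\ell\rceil$ uniform points of $Q$ and returns $\operatorname{sgn}\bar Y$.
- FIT$(Q,j)$ probes $j$ uniform points $y_i$ of $Q''$. It returns a maximizer $\hat h_Q$ of $\sum_iY_ih(y_i)$ among the half-plane functions
$$h_{\nu,b}(y)=\operatorname{sgn}\big(\nu\cdot(y-c_Q)/r-b\big),\qquad|\nu|=1,\ |b|\le2,\tag{4}$$
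with the angle of $\nu$ in $(2\pi/j)\mathbb Z$ and $b\in\mathbb Z/j$.

### B. Two-Round Method

Set $r_1\approx q^{-2/5}$, $r\approx q^{-16/25}$ and $w=q^{-3/5}$.

- (i) *Round 1*: Run TEST$(\cdot,\ell)$ on all cells of side $s$ or $r_1$. Run FIT$(P,\lceil qr_1^2\rceil)$ on all cells $P$ of side $r_1$. For each flagged $P$, take the chord of $P''$ cut out by the fitted line. Let $\Gamma$ be the union of these chords, and put
$$H(x)=\min\{s,\ w+\operatorname{dist}(x,\Gamma)\}.$$
- (ii) *Round 2*: On each $r$-cell $Q$ inside a flagged $s$-cell, run TEST$(Q,\ell)$ and FIT$(Q,j_Q)$, where $j_Q=\lceil qwr^2/H(c_Q)^2\rceil$.
- (iii) *Information Fusion*: Unflagged $s$-cells receive their test labels. Inside flagged $s$-cells, unflagged $r$-cells receive their test labels and flagged $r$-cells receive their fitted half-planes.

**Proposition 1.** *If (3) holds and $M\ge m^2$, the two-round method has load $K$ and error at most $Cm^{-24/25}$.*

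Line fitting works because of the quadratic remainder in (3). Lemma 1 shows that it forces the boundary to be straight at scale $r$ up to a width of order $r^{3/2}$, in mean square. The first round therefore locates the boundary to within about $w$, and the second concentrates its probes there.

### C. Multi-Round Method

Let $k\ge3$. If necessary, reduce $k$ to the largest value for which the untruncated $k$-fold logarithm of $q$ is at least one. This changes $\log^{[k]}q$ by a factor of at most $e$. Set
$$t_1=\log^{[k]}q,\qquad t_{i+1}=e^{t_i},$$
so that $t_k=\ell$. Let $r\approx q^{-2/3}$, $\rho\approx q^{-1/2}/\ell$ and $s_0\approx\sqrt{t_1/q}$. Put $s_j=2^js_0$, and define $J$ by $s_J=s$. Steps (i) and (ii) run in parallel.

- (i) *Boundary Tracking*: In round 1, run TEST$(\cdot,\ell)$ on all $s$-cells. In round 2, run it on the $r$-cells inside flagged $s$-cells. In round 3, run FIT$(Q,\lceil qr\rceil)$ on each flagged $r$-cell $Q$.
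- (ii) *Island Screening*: For each $0\le j<J$ and each $s_j$-cell $Q$, run TEST$(Q,t_i+j)$ in rounds $i=1,\dots,k-1$, stopping when a test does not flag $Q$. A cell flagged all $k-1$ times is a *survivor*. In round $k$, run VOTE on all $\rho$-cells inside survivors.
- (iii) *Information Fusion*: Label flagged $s$-cells as in the two-round method. In an unflagged $s$-cell, use the votes where they exist and the cell's test label elsewhere.

**Proposition 2.** *If (3) holds, $M\ge m^2$ and $3\le k\le\infty$, the multi-round method has load $K$ and error at most $C\log^{[k]}m/m$.*

Each screening round removes all but an exponentially small fraction of the false alarms. The next round can then afford exponentially more probes per candidate.

## IV. LIMITS OF MATRIX RECOVERY

For each of (1) and (2), Lemma 5 constructs a *hard field* with exactly that law. It does not depend on $M,N,K$ or $k$. For (1), it is the sign of a stationary Gaussian field, flipped inside each disc of a Poisson process. For (2), it is a mixture that has this field as a component.

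### A. Partial Matrix Recovery

**Proposition 3.** *Let the channels be independent copies of the hard field.*

*(a) If $M\ge m^2$, every two-round scheme with load $K$ has error at least $cm^{-24/25}$. This holds even with noiseless reports.*

*(b) If $M\ge Cm$ and $1\le k\le\infty$, every $k$-round scheme with load $K$ has error at least $c\log^{[k]}m/m$.*

Part (a) comes from the Gaussian boundary, and part (b) from the discs. Discs of diameter about $s$ cover a fraction of order $s^2$ of the area. With $k$ rounds they cannot be found reliably until $ms^2$ has order $\log^{[k]}m$.

Propositions 1–3 together determine the minimax errors in Table I. All these errors are smaller than what is possible without feedback: for one round, the proof of (a) gives the stronger lower bound $cm^{-3/5}$.

TABLE I. MINIMAX ERROR UNDER (1) OR (2), FOR $M\ge m^2$

| Rounds | Order of $\mathcal E_k$ | Obstacle |
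|---|---|---|
| $2$ | $m^{-24/25}$ | rough boundaries |
| $3$ | $(\log\log\log m)/m$ | islands masked by noise |
| $k\ge3$ | $\log^{[k]}m/m$ | islands masked by noise |
| $\infty$ | $1/m$ | islands never probed |

### B. Exact Matrix Recovery

**Proposition 4.** *Let the channels be independent copies of the hard field. Every scheme with load $K$, even with unlimited rounds and noiseless reports, satisfies*
$$P(\hat R=R)\le C\big(K/N+e^{-cM}+e^{-cN}\big).$$

Propositions 1(a) and 2 of [1] assert exact recovery at loads $K=o(N)$. By Proposition 4, such guarantees cannot follow from the pairwise correlation assumption alone, whatever fusion rule is used.

### C. Tradeoff between Sensing Accuracy and the Number of Probes

Now allow an expected total of $MC_u$ raw samples. The cloud may allocate them adaptively and see them without quantization. Given the states, the samples are independent, with law $\mathcal{CN}(0,1)$ on an idle channel and $\mathcal{CN}(0,1+\gamma)$ on a busy one.

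**Proposition 5.** *Let $0<\gamma\le1$ and $m_*=MC_u\gamma^2/N$. Under (1) or (2), if $m_*$ is sufficiently large and $M\ge m_*^2$, the minimax error with unlimited rounds is $\Theta(1/m_*)$, uniformly in $\gamma$. One-bit energy detection with $K=\Theta(C_u\gamma^2)$ attains it.*

In this setting, it is therefore optimal up to constants to sense just long enough to obtain constant accuracy.

## V. RELATED WORK

*Cooperative and adaptive spectrum sensing*: The matrix formulation, the law (2) and the tradeoff question come from [1]. Tajer, Castro and Wang [2] search adaptively for idle channels, without a spatial field. Our screening step follows their idea of repeated elimination, which also underlies distilled sensing [3]. Iterated logarithms and $\log^*$ round complexity occur in coin selection with limited adaptivity [4].

*Adaptive boundary estimation*: The closest statistical work is by Castro, Willett and Nowak [5]. For planar piecewise constant functions with a box-counting condition, they prove an adaptive lower bound of order $1/m$. Under an additional condition excluding cusps, their two-stage method attains $m^{-2/3}$ up to logarithms, and further stages improve the exponent. Korostelev [6] and Castro and Nowak [7] study fully sequential sampling when the boundary is a Hölder graph. These results neither assume nor match a prescribed correlation function, and they do not give sharp rates for each number of rounds. Local half-plane fitting is the wedgelet idea of Donoho [8].

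*Correlation functions of random sets*: The slope of the correlation at zero determines the mean perimeter [9], which accounts for the first assertion of Lemma 1. Quantitative flatness estimates of a related kind appear in [10]. Which correlations binary fields can have is studied in [11]. The ingredients of the hard field are classical: thresholded Gaussian fields, including one with exponential indicator correlation, are known in geostatistics [12], and the representation of exponential correlation by random discs goes back to [13]. We combine them so that both obstacles occur in one field with exactly the required correlation.

## VI. CONCLUSION

Under the laws (1) and (2), with $M\ge m^2$, we have determined the minimax order of the spectrum discovery error for every number of rounds from two on. Three rounds come within a triple logarithm of unlimited feedback, while exact recovery requires a load linear in $N$. The lower bounds also apply when each smartphone has a hard cap on its load. We have not established matching upper bounds under such a cap, or for $M<m^2$.

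## VII. APPENDIX

### A. Lemmas for the Upper Bounds

Assume (3). For a function $R$ of locally bounded variation, write its distributional gradient as $DR=\nu\mu$, where $\mu=|DR|$ and $|\nu|=1$ [14]. For $\mu$-almost every $x$, define
$$h_x(y)=\operatorname{sgn}(\nu(x)\cdot(y-x)),\qquad e(x,r)=r^{-2}\big|\{y\in B(x,r):R(y)\ne h_x(y)\}\big|.$$
Let $\Omega^r$ be the $r$-neighborhood of $\Omega$.

**Lemma 1.** *Almost surely $R$ has locally bounded variation, and $\mathbb E\mu(U)\le\pi L|U|$ for every Borel set $U$. For small $r$,*
$$\mathbb E\int_{\Omega^r}e(x,r)^2\,d\mu(x)\le Cr.$$

*Proof.* Subdividing a segment in (3) gives $P(R(x)\ne R(y))\le L|x-y|$, and reflection preserves this bound. Hence each directional derivative of a mollification of $R$ has mean absolute value at most $2L$. Averaging over directions, its gradient has mean length at most $\pi L$. Lower semicontinuity of variation and Fatou's lemma give the first assertion for open sets, and outer regularity extends it to Borel sets.

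Put $\phi(z)=r^{-2}(4-|z/r|^2)_+^3$, $v=\phi*R$ and
$$\kappa=\|\partial_1\phi\|_1=\tfrac2\pi\|\nabla\phi\|_1.$$
Where it is nonzero, $\nu(x)\cdot\nabla\phi(x-y)$ has sign $h_x(y)$. Therefore
$$\kappa-\nu(x)\cdot\nabla v(x)=2\int_{\{R\ne h_x\}}|\nu(x)\cdot\nabla\phi(x-y)|\,dy\ge\frac cr\,e(x,r)^2.\tag{5}$$
For the inequality, the integrand is at least $cr^{-4}|\nu(x)\cdot(y-x)|$ on $B(x,r)$. Also, at least half of any subset of this disc with area $e(x,r)r^2$ lies at distance at least $e(x,r)r/8$ from a given diameter.

Choose a smooth $0\le\chi\le1$ supported in $\Omega$ at distance more than $2r$ from $\partial\Omega$. Take it equal to one at distance at least $3r$, with $\int|\nabla\chi|\le C$. On its support, $\mathbb E[R(x)R(x-z)]=1-2L|z|+O(|z|^2)$ for $|z|\le2r$. It follows that $\mathbb E[R\nabla v]=O(r)$ and
$$\mathbb E[R\,\nabla^2v]=-2L\int|z|\,\nabla^2\phi(z)\,dz+O(1)=-\pi L\kappa+O(1),$$
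where $\nabla^2$ is the Laplacian. Integration by parts now gives
$$\mathbb E\int\chi\,\nu\cdot\nabla v\,d\mu=-\mathbb E\int R\operatorname{div}(\chi\nabla v)=\pi L\kappa\int\chi+O(1).$$
Since $\mathbb E\int\chi\,d\mu\le\pi L\int\chi$, integrating (5) yields $\mathbb E\int\chi\,e(x,r)^2d\mu\le Cr$. The part of $\Omega^r$ where $\chi\ne1$ has area $O(r)$, and $e(x,r)\le\pi$, so that part also contributes $O(r)$. ∎

Let $\iota(U)$ be the fraction of $U$ occupied by its minority state. Call a cell *active* if $\iota(Q')\ge0.01$ and *quiet* if $\iota(Q')<0.03$. A cell can be both. For a quiet $r$-cell, the minority in $Q'$ has area below $0.38r^2$, so $Q$ and $Q'$ have the same majority.

Let $\Delta_Q(g,h)$ be the fraction of $Q''$ on which $g\ne h$. Let $\delta(Q)$ be the infimum of $\Delta_Q(R,h)$ over all functions (4).

**Lemma 2.** *For small dyadic $r\le r'$:*

*(a) An active $r$-cell has $\mu(Q')\ge cr$. The expected number of active $r$-cells is at most $C/r$.*

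*(b) The union of the quiet $r'$-cells has expected $\mu$-measure at most $Cr'$. The sum of $r^2\iota(Q)$ over the $r$-cells in this union has expectation at most $Crr'$.*

*(c) For an $r$-cell $Q$ and $\mu$-almost every $x\in Q'$, we have $\delta(Q)\le\Delta_Q(R,h_x)\le e(x,6r)$. Moreover,*
$$\mathbb E\sum_{Q\text{ active}}r^2\delta(Q)\le Cr^{3/2}.$$

*Proof.* For a disc or square $U$ of size comparable to $r$, the Poincaré inequality [14] gives $\iota(U)\le C\mu(U)/r$. With Lemma 1 and the bounded overlap of the discs $Q'$, this proves (a).

If $x$ lies in a quiet $r'$-cell $P$, then $B(x,r')\subset P'$, so $e(x,r')\ge\pi/2-0.38>1$. Lemma 1 gives the first part of (b). The bound $r^2\iota(Q)\le Cr\mu(Q)$ gives the second.

For $x\in Q'$, the function $h_x$ has the form (4) and $Q''\subset B(x,6r)$. This proves the first part of (c). By (a), the sum in (c) is at most $Cr\int_{\Omega^{2r}}e(x,6r)\,d\mu$. Apply Cauchy–Schwarz and Lemma 1. ∎

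For functions of the form (4),
$$\Delta_Q(h_{\nu,b},h_{\nu',b'})\asymp|\nu-\nu'|+|b-b'|.\tag{6}$$
To see this, scale to $r=1$. A small change $(\theta,\beta)$ of angle and offset sweeps out area $\int|\theta\tau-\beta|\,d\tau+o(|\theta|+|\beta|)$. The integral runs along a chord of length between $4\sqrt3$ and $8$, so it is comparable to $|\theta|+|\beta|$. For parameters that are not close, (6) follows from injectivity and compactness.

**Lemma 3.** *The output of FIT$(Q,j)$ satisfies*
$$\mathbb E[\Delta_Q(\hat h_Q,R)^2\mid R]\le C(\delta(Q)^2+j^{-2}).$$

*Proof.* By (6), some candidate $h^*$ has $\Delta_Q(h^*,R)\le\delta':=\delta(Q)+C/j$. Also, at most $C(1+jt)^2$ candidates lie within distance $t$ of $h^*$.

Suppose a candidate $h$ has $t_h:=\Delta_Q(h,h^*)\ge4\delta'$. The bounded variable $Y_i(h^*(y_i)-h(y_i))$ has mean $2(\Delta_Q(h,R)-\Delta_Q(h^*,R))\ge t_h$ and second moment at most $Ct_h$. By Bernstein's inequality, $h$ is selected with probability at most $e^{-cjt_h}$. Thus
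$$\mathbb E[\Delta_Q(\hat h_Q,h^*)^2\mid R]\le16\delta'^2+\sum_ht_h^2e^{-cjt_h}\le16\delta'^2+Cj^{-2}.$$
The triangle inequality completes the proof. ∎

Draw in advance the locations and reports of all probes that a method might request, and call these its *potential probes*. A second-round fit in the two-round method uses an initial part of a list of length $\lceil qr^2/w\rceil$.

In either method, the location densities of the potential probes, folded back into $\Omega$, sum to at most $\Lambda=Cq^{5/3}$ everywhere. The largest contributions come from the final fits: $O(q/w)$ in the first method and $O(q/r)$ in the second. In particular, there are at most $\Lambda$ potential probes.

Call a test or vote *accurate* if $\bar Y$ is within $0.02$ of its mean given $R$. By Hoeffding's inequality, we can fix $C_0$ so that TEST$(Q,t)$, for $t\ge1$, is inaccurate with conditional probability at most $e^{-10t}$. For a vote, the bound is $q^{-10}$. Accurate operations have three properties:

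- A flagged cell is active.
- An unflagged cell is quiet, and its label is its majority state.
- A vote mislabels area at most $4|Q|\iota(Q)$.

Let $\mathcal T$ be the event that all potential votes, and all potential tests outside island screening, are accurate. Then $P(\mathcal T^c)\le q^{-8}$. This event contributes negligibly to cost and error, so we bound both on $\mathcal T$.

**Lemma 4.** *Suppose that one of the methods, probing arbitrary points, uses $O(q)$ probes in expectation and mislabels expected area $a$. If $M\ge m^2$, it can be implemented with load $K$ and error at most $a+2/m$.*

*Proof.* Let $p_i$ be the folded density of potential probe $i$. For each channel, independently assign each smartphone $u$ to probe $i$ with probability $p_i(X_u)/\Lambda$, and to no probe with the remaining probability. Given the assignments, the smartphones assigned to $i$ have independent locations with density $p_i$.

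Serve each requested probe by its lowest-numbered smartphone, drawing the unfolded location from its conditional law. Use a default location and report if no smartphone is available. Even with one smartphone deleted, some probe lacks a smartphone with probability at most $\Lambda e^{-(M-1)/\Lambda}\le q^{-5}$. The expected cost per channel is therefore at most $m$, by the choice of $q$.

Unless $u$ is actually probed, deleting it does not change the output map. The map computed without $u$ is independent of $X_u$, jointly with the field. Hence the error at $u$ is at most $a+q^{-5}+P(u\text{ is probed})$. The last term averages to at most $m/M\le1/m$. ∎

### B. Proof of Proposition 1

For large $q$ we have $r\le w\le s\le r_1$. The function $H$ is 1-Lipschitz and at least $w$. It therefore varies by at most a constant factor on $Q'$, for each $r$-cell $Q$.

*Cost.* Round 1 costs $O(q)$. By Lemma 2(a), the union $F$ of flagged $s$-cells has expected area $O(s)$. The second-round tests and the rounding of $j_Q$ thus cost $O(\ell s/r^2)=o(q)$. The remaining cost is at most $Cqw\int_FH^{-2}$.

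For one chord, the points at distance $t\le s$ form a curve of length $O(r_1)$. Integrating $(w+t)^{-2}$ over these curves gives $O(r_1/w)$. The expected number of chords is $O(1/r_1)$, so $\mathbb E\int_FH^{-2}\le C/s+C/w$. The expected cost is $O(q)$.

*Location of the boundary.* We claim that
$$\mathbb E\Big[\mathbf 1_{\mathcal T}\int_{\Omega^{2r}}H^2d\mu\Big]\le Cw^2.\tag{7}$$
The part outside $\Omega$ contributes at most $Crs^2$. Unflagged $r_1$-cells are quiet, so they contribute at most $Cr_1s^2$ by Lemma 2(b). Both terms are $o(w^2)$.

Let $x$ lie in a flagged $r_1$-cell $P$. Its projection onto the fitted line lies in $P''$, and $x$ lies on the line of $h_x$. By (6) and Lemma 2(c),
$$\operatorname{dist}(x,\Gamma)\le Cr_1\Delta_P(\hat h_P,h_x)\le Cr_1\big(\Delta_P(\hat h_P,R)+e(x,6r_1)\big).$$
By Lemmas 3 and 2(c), the conditional mean square of the right side is at most $Cr_1^2\big(e(x,6r_1)^2+(qr_1^2)^{-2}\big)$. By Lemma 1, its $\mu$-integral has expectation at most $C(r_1^3+q^{-2}r_1^{-2})\le Cw^2$. This proves (7).

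*Error.* By Lemma 2(b), the unflagged cells contribute $O(s^2+r^2)$. By Lemma 3, the fitted cells contribute at most
$$C\,\mathbb E\Big[\mathbf 1_{\mathcal T}\sum_{Q\text{ active}}\Big(r^2\delta(Q)+\frac{H(c_Q)^2}{qw}\Big)\Big].$$
For an active $Q$, Lemma 2(a) gives $H(c_Q)^2\le(C/r)\int_{Q'}H^2d\mu$. By Lemma 2(c) and (7), the total error is
$$O\Big(s^2+r^{3/2}+\frac w{qr}\Big)=O(q^{-24/25}).$$
Lemma 4 completes the proof. ∎

### C. Proof of Proposition 2

Note that $t_i\ge i$, so $k\le\ell$. Also $J\le C\ell$.

*Cost.* By Lemma 2(a), the three rounds of boundary tracking cost $O(\ell/s^2)$, $O(\ell s/r^2)$ and $O(q)$ in expectation. Each is $O(q)$.

In island screening, the expected number of active cells over all levels is $O(1/s_0)=O(\sqrt q)$. Each costs $O(\ell^4)$, including its votes.

An inactive $s_j$-cell is flagged in round $i$ with probability at most $e^{-10(t_i+j)}$, and its next test costs $O(e^{t_i}+j)$. It survives with probability at most $e^{-10t_{k-1}}=\ell^{-10}$. Its expected cost is therefore $O(t_1+j)$. Summing over cells gives $C\sum_j4^{-j}s_0^{-2}(t_1+j)=O(q)$.

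*Error.* By Lemmas 2 and 3, the flagged $s$-cells contribute
$$O\Big(r^2+r^{3/2}+\frac1r\cdot\frac{r^2}{qr}\Big)=O(1/q).$$
Unflagged $s$-cells are quiet. By Lemma 2(b), the votes inside them contribute $O(\rho s)=O(1/q)$.

Any other mislabeled point $x$ lies in no survivor and has the minority state of its quiet $s$-cell. Let $Q_j$ be its $s_j$-cell. We have $Q_j'\subset Q_{j+1}'$, with area ratio four, so consecutive quiet cells have the same majority.

Take the least $j$ for which $Q_j,\dots,Q_J$ are all quiet. Then $x$ has the minority state of the quiet cell $Q_j$. By Lemma 2(b), the points with this property have expected area $O(s_j^2)$.

If $j\ge1$, then $Q_{j-1}$ is neither quiet nor a survivor, so one of its tests was inaccurate. Given $R$, this has probability at most $\sum_ie^{-10(t_i+j-1)}\le2e^{-10j}$. The remaining error is thus at most
$$C\sum_{j\ge0}s_j^2e^{-10j}=O(s_0^2)=O(t_1/q).$$
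Lemma 4 completes the proof. ∎

### D. Construction of the Hard Field

**Lemma 5.** *For every $\lambda>0$, there is a field $R=W\operatorname{sgn}Z$ with law (1), where $Z$ and $W$ are independent and have the following properties.*

*(a) $Z$ is a centered stationary Gaussian field with unit variance, $C^1$ paths and spectral density comparable to $(1+|\xi|)^{-5}$.*

*(b) $W(x)=(-1)^{\#\{\text{discs covering }x\}}$ for a stationary Poisson process of discs. For $s\le1$, the mean number $\omega_s$ of discs that cover a given point and have diameter in $[s/2,s]$ satisfies $cs^2\le\omega_s\le1$.*

*The law (2) is realized by a mixture that gives such a field a positive weight $p$.*

*Proof.* By scaling, take $\lambda=1$. For $0\le\varepsilon\le1$, expand the entire function
$$G_\varepsilon(z)=\sin\Big(\frac\pi2ze^{\varepsilon(1-z)}\Big)=\sum_{j\ge1}g_j(\varepsilon)z^j.$$
We have $G_\varepsilon(1)=1$ and $\sum_jjg_j(\varepsilon)=G_\varepsilon'(1)=0$. The planar Fourier transform of $e^{-j|x|}$ is $2\pi j(j^2+|\xi|^2)^{-3/2}$. Hence the transform of $G_\varepsilon(e^{-|x|})$ is
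$$-2\pi\sum_jjg_j(\varepsilon)D_j,\qquad D_j=(1+|\xi|^2)^{-3/2}-(j^2+|\xi|^2)^{-3/2}.\tag{8}$$
Convexity of $t\mapsto(t+|\xi|^2)^{-3/2}$ gives, for $i,j\ge1$,
$$0\le D_j\le\tfrac32j^2(1+|\xi|^2)^{-5/2},\quad D_3\ge12(9+|\xi|^2)^{-5/2},\quad D_{2i+1}\le\tfrac{i(i+1)}2D_3.$$
For $\varepsilon=0$, keeping only $j=3$ and the negative terms shows that (8) is at least
$$2\pi D_3\Big(\frac{\pi^2}8-\sum_{i=2,4,\dots}\frac{(\pi/2)^{2i}}{(2i)!}\,\frac{i(i+1)}2\Big)\ge2\pi D_3(1.23-0.78).$$
By Cauchy's estimates, $\sum_jj^3|g_j(\varepsilon)-g_j(0)|\to0$ as $\varepsilon\to0$. We can therefore fix $\varepsilon>0$ for which (8) is positive and comparable to $(1+|\xi|)^{-5}$.

Let $Z$ have covariance $G_\varepsilon(e^{-|x|})$. Its spectral moments of every order below three are finite, so it has $C^1$ paths. By the arcsine law, $\operatorname{sgn}Z$ has correlation
$$e^{-d}\exp\big(\varepsilon(1-e^{-d})\big).\tag{9}$$

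Give discs with center $x$ and diameter $t$ the intensity $\frac\varepsilon{2\pi}\mathcal K_1(t)\,dt\,dx$, where $\mathcal K_1$ is the modified Bessel function. Two discs of diameter $t$ with centers at distance $d\le t$ overlap in area $\int_d^t\sqrt{t^2-v^2}\,dv$. We use the classical integral
$$\int_v^\infty\mathcal K_1(t)\sqrt{t^2-v^2}\,dt=\frac\pi2e^{-v}.$$
It shows that the mean number of discs covering two given points at distance $d$ is $\varepsilon e^{-d}/4$. The number covering exactly one is then Poisson with mean $\varepsilon(1-e^{-d})/2$. So $W$ has correlation $\exp(-\varepsilon(1-e^{-d}))$. (On the null set covered infinitely often, put $W=1$.)

Multiplying by (9) gives $e^{-d}$, as required. The two states are equally likely by the symmetry of $Z$. The bounds on $\omega_s$ follow from $\omega_s\le\varepsilon/4$ and from $\mathcal K_1(t)\ge c/t$ on bounded intervals.

For (2), put $\lambda=(\log2)/d_0$ and $p=2-e^\lambda\in(0,1)$. The required correlation on $\Omega$ is
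$$2e^{-\lambda d}-1=pe^{-\lambda d}+\sum_{j\ge1}\frac{\lambda^j}{j!}(1-d)^j,$$
and the weights on the right sum to one. By Crofton's formula, an isotropic uniform line meeting $\Omega$ separates two points at distance $d$ with probability $d/2$. A fair sign, flipped across each of $j$ independent such lines, therefore has correlation $(1-d)^j$. This gives the mixture. ∎

### E. Proof of Proposition 3

Put $p=1$ for law (1). At least half of the channels receive at most $2m$ probes in expectation. Fix one of them, and condition on its field being the component $W\operatorname{sgn}Z$. The other channels can be regarded as private randomness. It thus suffices to treat this single field, with expected budget $q:=2m/p$. The parameters below are unrelated to those of Section III.

**Part (a).** Fix a smooth $0\le\psi\le1$ supported in $B(0,1)$ and equal to one on $B(0,1/2)$. For a point $x$ and $i=1,2$, put
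$$a_i=\kappa_0r_i^{3/2},\qquad\psi_i(y)=a_i\psi((y-x)/r_i).$$
By Lemma 5(a), the squared Cameron–Martin norm of $\psi_i$ is at most $C\int|\hat\psi_i|^2(1+|\xi|)^5d\xi\le C\kappa_0^2$, for $r_i\le1$. Fix $\kappa_0$ so that this is at most $1/4$. Subtracting the two kernels $\psi_i(y)\psi_i(y')$ from the covariance of $Z$ then leaves at least half of it, in the positive semidefinite order. We may therefore write
$$Z=Z^\circ+\zeta_1\psi_1+\zeta_2\psi_2,\tag{10}$$
where $\zeta_1,\zeta_2\sim N(0,1)$ and the Gaussian field $Z^\circ$ are independent, and $\operatorname{Var}Z^\circ(x)\ge1/2$.

For a small constant $\eta$, define $r_1,r_2$ by
$$r_1a_1=\eta/q,\qquad r_2a_2=\eta a_1/q.$$
Then $a_1\asymp q^{-3/5}$ and $a_2\asymp q^{-24/25}$. For large $q$, we have $r_2\le r_1/2$.

*Step I: many smartphones are near the boundary.* Call $x$ *steep* if $|Z(x)|\le a_1$ and $\partial_1Z\ge1$ on $B(x,2r_1)$. The residual of $Z$ after regression on $Z(x)$ is a $C^1$ field independent of $Z(x)$. Its first partial derivative at $x$ is a nondegenerate Gaussian variable. With positive probability, this derivative is at least two throughout some fixed disc about $x$. When $|Z(x)|\le a_1$, the regression term has gradient $O(a_1)$. Thus, for large $q$,
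$$P(x\text{ is steep})\ge c_0a_1,$$
with $c_0$ independent of $\eta$.

*Step II: few of them are closely probed.* A probe at $y$ *spoils* a steep point $x$ *at level $i$* if $|x-y|\le r_i$ and $|Z(x)-Z(y)|\le5a_i$.

Given $Z$, partition the steep points of $\Omega$ according to their square in a grid of side $r_i$ and the interval $[ja_i,(j+1)a_i)$ containing $Z(x)$. On any square containing a steep point we have $\partial_1Z\ge1$. Each piece therefore has area at most $r_ia_i$.

There are at most $q^2$ pieces, and $Mr_ia_i\ge cq^{2/5}$. By the Chernoff bound, outside an event of probability $q^{-3}$, every piece at either level contains at most $2Mr_ia_i$ smartphones. Then any probe, however chosen, spoils at most $CMr_ia_i$ smartphones at level $i$.

A probe can spoil a point only if $|Z(y)|\le6a_1$. First-round probes are chosen independently of $Z$, so at most $Cqa_1$ of them satisfy this in expectation.

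Let $x=X_u$ for a uniform index $u$. Consider the event that $x$ is spoiled at level 1 by a first-round probe, or at level 2 by a second-round probe. Its probability is at most
$$Cqa_1\cdot r_1a_1+Cqr_2a_2+q^{-3}\le C\eta a_1+q^{-3},$$
where $C$ is independent of $\eta$. Choose $\eta$ so that this is at most $c_0a_1/3$ for large $q$.

Use (10) conditionally on the locations and $u$. Since $Z^\circ(x)$ has a bounded density, there is a constant $T$ such that
$$P\big(|Z(x)|\le a_1,\ \max_i|\zeta_i|>T\big)\le c_0a_1/3.$$
Let $\mathcal F$ be the event that $x$ is steep, is spoiled in neither of these ways, and $\max_i|\zeta_i|\le T$. Then $P(\mathcal F)\ge c_0a_1/3$.

*Step III: two perturbations.* Generate each report from the true state and an independent uniform variable. Fix all randomness except $(\zeta_1,\zeta_2)$, and suppose that $\mathcal F$ holds for some value of this pair. Starting from that value, consider
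$$Z'=Z+\alpha\psi_1+\beta\psi_2,\qquad|Z(x)+\alpha a_1|\le a_2,\quad|\beta|\le2.$$
These constraints imply $|\alpha|\le2$.

Every first-round probe within $r_1$ of $x$ has $|Z(y)|>4a_1\ge|Z'(y)-Z(y)|$. The first-round reports are therefore unchanged, and so is the second-round list.

At a second-round probe within $r_2$ of $x$,
$$Z'(y)=\big(Z(y)-Z(x)\big)+\big(Z(x)+\alpha a_1\big)+\beta\psi_2(y).$$
The first term exceeds $5a_2$ in absolute value, and the other two total at most $3a_2$. At all other second-round probes, $\psi_2$ vanishes. For fixed $\alpha$, the output thus does not depend on $\beta$.

However, $Z'(x)$ is positive for $\beta>1$ and negative for $\beta<-1$. So the scheme errs at $u$ on a set of coefficient pairs of area at least $2a_2/a_1$ inside $[-T-2,T+2]^2$. This set has Gaussian measure at least $ca_2/a_1$. Averaging over the fixed randomness, the error is at least
$$c\,\frac{a_2}{a_1}\,P(\mathcal F)\ge ca_2\ge cm^{-24/25}.$$
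The argument did not use noise. If there is no second round, varying $\alpha\in[-2,2]$ alone changes the state at $x$ but no report, so the error is at least $cP(\mathcal F)\ge ca_1$.

**Part (b).** Call a smartphone *isolated* if all others are at distance more than $M^{-1/2}$. This has probability at least $(1-\pi/M)^{M-1}\ge c$. Pick a uniform index $u$, and let $P$ now denote probability conditional on $u$ being isolated. It suffices to bound the error at $u$ under $P$.

For $M^{-1/2}\le s\le1/2$, let $S$ count the probes within distance $s$ of $X_u$. A disc of radius $s$ contains at most $CMs^2$ isolated smartphones, so $\mathbb ES\le C_1qs^2$.

Let $\mathcal D_u$ be the set of discs that cover $X_u$ and have diameter in $[s/2,s]$. Let $\mathcal G$ record the locations, $u$, $Z$, the private randomness and all Poisson discs outside $\mathcal D_u$. For $i=0,1$, let $P_i$ be $P$ conditioned on exactly $i$ Poisson discs lying in $\mathcal D_u$. The law of $\mathcal G$ is the same under both, and
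$$P\ge e^{-1}(P_0+\omega_sP_1),\qquad\mathbb E_0S\le t:=eC_1qs^2.$$

Let $\mathcal A$ be the event that the output at $u$ differs from the state computed from $\mathcal G$ alone. The error is at least $e^{-1}(P_0(\mathcal A)+\omega_sP_1(\mathcal A^c))$. It is therefore at least $cs^2$, provided that
$$P_0(\mathcal A)<s^2\quad\Longrightarrow\quad P_1(\mathcal A)\le\tfrac12.\tag{11}$$

First choose $s$ so that $t=1/4$. This is allowed because $M\ge Cm$. A disc of $\mathcal D_u$ affects only probes within $s$ of $X_u$. Under the hypothesis of (11), it follows that
$$P_1(S=0,\mathcal A^c)=P_0(S=0,\mathcal A^c)\ge\tfrac34-s^2\ge\tfrac12.$$
This proves the bound $c/q$ for all $k\le\infty$.

Now let $k$ be finite, and let $b>1$ bound the likelihood ratio of one report in both directions. Fix $C_2\ge\max(1,2\log b)$ such that $2C_2xb^x\le e^{C_2x}$ for all $x\ge1$. If $\log^{[k]}q\le8C_2$, the bound just proved suffices. Otherwise choose $s$ so that
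$$t=\frac{\log^{[k]}q}{8C_2}\ge1.$$

Let $S_i$ count the probes within $s$ of $X_u$ in the first $i$ rounds. If an event $\mathcal B$ is determined by $\mathcal G$ and the reports of these rounds, multiplying likelihood ratios gives
$$P_1(\mathcal B,\ S_i\le z)\le b^zP_0(\mathcal B).\tag{12}$$

Define $z_0=0$ and $z_{i+1}=2^{i+3}tb^{z_i}$. The count $S_{i+1}$ is determined before the reports of round $i+1$ arrive. By (12) and Markov's inequality,
$$P_1(S_i\le z_i,\ S_{i+1}>z_{i+1})\le b^{z_i}\,\frac t{z_{i+1}}=2^{-i-3}.$$
Summing over $i$ gives $P_1(S_k>z_k)\le1/4$.

For $i\ge1$ we have $z_i\ge2^{i+2}t$. Hence $z_{i+1}\le2z_ib^{z_i}$, and so $C_2z_{i+1}\le e^{C_2z_i}$. Since $C_2z_1=\log^{[k]}q$, we obtain $C_2z_k\le\log q$ and $b^{z_k}\le\sqrt q$. Under the hypothesis of (11), a final use of (12) gives
$$P_1(\mathcal A)\le\tfrac14+\sqrt q\,s^2\le\tfrac14+\frac{C\log q}{\sqrt q}\le\tfrac12.$$
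Thus (11) holds, and the error is at least $cs^2\ge c\log^{[k]}m/m$. ∎

### F. Proof of Proposition 4

Let $\mathcal S$ be the set of entries $(u,n)$ for which $u$ is isolated and channel $n$ uses the component $W\operatorname{sgn}Z$. Moving one smartphone changes the number of isolated smartphones by at most a constant. The bounded differences inequality and the Chernoff bound therefore give $|\mathcal S|\ge c_1MN$, except with probability $C(e^{-cM}+e^{-cN})$.

Take $s=M^{-1/2}$. For isolated $u$, a disc in $\mathcal D_u$ covers no other smartphone. Condition on the locations and on all field randomness except the discs in these sets. The entries of $\mathcal S$ are then known signs, flipped independently with probability
$$\tfrac12(1-e^{-2\omega_s})\in[c/M,\,1/2].$$

Reveal the true value of every probed entry. The unprobed entries of $\mathcal S$ remain independent, with the same laws. By Markov's inequality, at most $c_1MN/2$ entries are probed, except with probability $CK/N$. Outside these exceptional events, the conditional probability of guessing all remaining entries is at most $(1-c/M)^{c_1MN/2}\le e^{-c'N}$. ∎

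### G. Proof of Proposition 5

For the upper bound, spend $\lceil64/\gamma^2\rceil$ samples per probe and compare their mean energy with $1+\gamma/2$. Chebyshev's inequality gives $P_f,P_m\le1/4$. The constants in Proposition 2 depend on the noise only through a lower bound on $1-P_f-P_m$. That proposition thus gives error $O(1/m_*)$.

For the lower bound, treat each raw sample as a probe in the proof of Proposition 3(b), with $q=2MC_u/(pN)$. The Kullback–Leibler divergence between the two sample laws is at most $\gamma^2$ in either direction. By convexity and the chain rule, the divergence between the laws of $\mathcal G$ and the observations under $P_0$ and $P_1$ is at most $\gamma^2\mathbb E_0S\le\gamma^2t$.

Choose $s$ so that $\gamma^2t=1/8$. Then $s^2\asymp1/m_*$, which lies in the allowed range. Pinsker's inequality gives $P_1(\mathcal A)\le P_0(\mathcal A)+1/4$. Hence (11) holds, and the error is at least $c/m_*$. ∎

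### H. The Range of $d_0$

**Lemma 6.** *If $d_0<\sqrt2$, no measurable binary field on $\Omega$ has agreement probability $\max\{2^{-d/d_0},1/2\}$.*

*Proof.* Such a field would have $\mathbb E[R(y)R(y+z)]=g(z):=(2^{1-|z|/d_0}-1)_+$. Choose interior points $x_0$ and $x_1=x_0+d_0\nu$, with $|\nu|=1$. Let $\chi$ be a nonnegative smooth radial bump with sufficiently small support, and put $\tilde\chi=\chi*\chi$. Define
$$U_j=\int R(y)\chi(y-x_j)e^{\mathrm i\tau\nu\cdot y}\,dy,\qquad j=0,1.$$

Near zero, $g$ is a smooth function plus $|z|$ times a smooth function. Therefore, as $\tau\to\infty$,
$$\mathbb E|U_j|^2=\int g(z)\tilde\chi(z)e^{\mathrm i\tau\nu\cdot z}dz=O(\tau^{-3}).$$

The cross moment $\mathbb E[U_1\bar U_0]$ is the same transform of $g(z)\tilde\chi(z-d_0\nu)$. The distributional Laplacian of this function has two parts. One is a nonzero multiple of arc length on $|z|=d_0$, weighted by $\tilde\chi(z-d_0\nu)$. The other is a function of bounded variation.

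By stationary phase at $z=d_0\nu$, the first part has a transform of exact order $\tau^{-1/2}$. The transform of the second is $O(\tau^{-1})$. Dividing by $\tau^2$ gives $|\mathbb E[U_1\bar U_0]|\asymp\tau^{-5/2}$. For large $\tau$, this contradicts the Cauchy–Schwarz inequality. ∎
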